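\documentclass[10pt,a4paper,twoside]{article}

\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Minimal Sample Size for Characterizations of Rectangular Distributions and Efficiency of Related Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inner points of a sample from a rectangular distribution, rescaled by the sample minimum and maximum, form a standard uniform sample. It is shown that four is the smallest sample size for which this property characterizes rectangular distributions among continuous ones. For three observations it is shared by the equal mixture of $\mathcal U[-1,1]$ and $\mathcal U[-2-\sqrt5,2+\sqrt5]$, by Student's $t_2$ distribution, and by an infinite-dimensional family of densities close to the uniform one. More generally, rescaled triples from the $t_\nu$ and beta $\mathcal B(\nu/2,\nu/2)$ distributions have the same law for every $\nu>0$. Three observations do suffice for unimodal densities with finite variance that are continuous inside their support, and none of these conditions can be omitted.

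It is also shown that a locally bounded kernel whose mean vanishes exactly at rectangular distributions has degree at least four. Distribution-free $U$-statistic tests of degree four are constructed. They are consistent against all continuous alternatives, and for each $L^2$-differentiable local alternative their local Bahadur efficiency tends to one as a tuning parameter grows. For weakly degenerate characterizing kernels of any degree, efficiency one is possible only if the score vanishes at both ends of the support.
\end{abstract}

{\small keywords: testing uniformity, order statistics, maximal invariant, Student distribution, Bahadur efficiency, $U$-statistics.

MSC(2010): 62E10,\ 62G10,\ 62G20,\ 62G30}

\section{Introduction}

A goodness-of-fit test based on a characterization checks a property of small subsamples, and it can detect only those alternatives which violate that property. It is therefore natural to ask how small the subsamples may be, and how much efficiency is lost at the smallest size. Such tests are reviewed in \cite{survey}, where the efficiency of those based on moments is listed among the directions for further research.

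Milo\v sevi\'c \cite{milosevic} built uniformity tests on the characterization of Too and Lin \cite{tooLin}, and considered two devices that apply to rectangular distributions with unknown end points. The first is to rescale the sample by its extremes, which under the null hypothesis leaves a uniform sample with two points fewer. The second is the $U$-statistic of Hashimoto and Shirahata \cite{hashimoto}. Its kernel has degree four and, by Papathanasiou's characterization \cite{papathanasiou}, has mean zero exactly at rectangular distributions. Its local Bahadur efficiencies against the four alternatives in \cite[Table 1]{milosevic} lie between $0.37$ and $0.76$.

Whether the law of a rescaled sample determines the parent, up to location and scale, is Kolmogorov's problem of reconstructing the type of a distribution. It arises when many small samples are pooled (see \cite{petrov}). Zinger \cite{zinger} settled the normal case for samples of size at least six. General sufficient conditions are given in \cite{prokhorov} and \cite{zingerKagan}, and Small \cite{small} showed that the laws for all sample sizes together determine the type. In the opposite direction, it is classical that the law of a quotient of two observations does not determine a normal parent (see e.g. \cite{steck}). Characterizations of Student distributions by regression of order statistics can be found in \cite{nevzorov} and \cite{yanev}. We are not aware of an earlier answer for rectangular distributions and three observations.

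In this paper we find the limits of both devices. The rescaled sample characterizes rectangular distributions for four observations, but not for three. The positive statement is the easier one. The negative one is established by two explicit counterexamples, one bounded and one smooth, and by a description of all counterexamples near the uniform density in a weighted variation norm. We also give three conditions on the parent which together, but not in pairs, restore the characterization.

For locally bounded kernels, we prove that the degree of the Hashimoto--Shirahata statistic cannot be lowered. Its local efficiency, however, can be raised arbitrarily close to one at the same degree. For the four alternatives mentioned above, no weakly degenerate characterizing kernel attains the value one.

Section \ref{sec:char} contains the characterization and the counterexamples. The bound on the degree and the new test statistics are given in Section \ref{sec:stat}, and their efficiency is found in Section \ref{sec:bahadur}. In Section \ref{sec:appl} the results are applied to pooled small samples.

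\section{Characterization and Counterexamples}\label{sec:char}

Let $X_{(1)}<\dots<X_{(m)}$, $m\ge3$, be the order statistics of an i.i.d. sample from a continuous d.f. $F$, and put
\begin{equation*}
Y_i=\frac{X_{(i)}-X_{(1)}}{X_{(m)}-X_{(1)}},\qquad i=2,\dots,m-1.
\end{equation*}
We say that $F$ has property $(P_m)$ if $(Y_2,\dots,Y_{m-1})$ is distributed as the ordered sample of size $m-2$ from $\mathcal U[0,1]$. The property is preserved by shifts, changes of scale and reflection. Every rectangular distribution $\mathcal U[a,b]$ has it. For $m=3$ we write $R=Y_2$.

\begin{theorem}\label{main}
Let $F$ be a continuous d.f.
\begin{itemize}
\item[(a)] For $m\ge4$, property $(P_m)$ holds if and only if $F$ is rectangular.
\item[(b)] Property $(P_3)$ holds for Student's distribution with two degrees of freedom, and for the mixture
\begin{equation}\label{golden}
\tfrac12\,\mathcal U[-1,1]+\tfrac12\,\mathcal U[-2-\sqrt5,\,2+\sqrt5].
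\end{equation}
\item[(c)] Suppose that $F$ has a density which (i) is unimodal, (ii) is finite and continuous in the interior of its support, and (iii) has finite variance. Then $(P_3)$ holds if and only if $F$ is rectangular. This is false if any one of (i)--(iii) is omitted.
\end{itemize}
\end{theorem}

Here unimodal means non-decreasing to the left of some point and non-increasing to the right of it. Part (c) covers, in particular, all log-concave densities. We prove (b) and (c) in this section, and (a) in Section \ref{sec:stat}.

\subsection{The basic equation}

If $F$ has density $f$, then $R$ has density
\begin{equation}\label{pf}
p_f(r)=6\iint_{x<y}(y-x)f(x)f(x+r(y-x))f(y)\,dx\,dy,\qquad 0<r<1.
\end{equation}
We use this notation also when $f$ is not normalized. Then $\int_0^1p_f=(\int f)^3$.

Let $\mathcal V$ be the Banach space of right-continuous functions of bounded variation on $\mathbf R$ which vanish at $\pm\infty$ and satisfy
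\begin{equation*}
\|f\|=\int(1+|x|)^3\,|df(x)|<\infty .
\end{equation*}
For $f\in\mathcal V$ we have $\sup|f|\le\|f\|$ and $\int(1+x^2)|f(x)|dx<\infty$. Let $\mathcal V_0$ be the closed subspace of functions vanishing outside $[0,1)$, and let $f_0\in\mathcal V_0$ be the indicator of $[0,1)$. Define
\begin{equation}\label{T}
T(f_1,f_2,f_3)(r)=-f_0(r)\iint_{a<b}(b-a)^3f_2(a+r(b-a))\,df_1(a)\,df_3(b),
\end{equation}
and write $Tf=T(f,f,f)$.

For fixed $a<b$, the function $r\mapsto f_0(r)f_2(a+r(b-a))$ is right-continuous, and its total variation is at most that of $f_2$. Also, $b-a\le(1+|a|)(1+|b|)$. Hence \eqref{T} is a bounded trilinear map from $\mathcal V^3$ to $\mathcal V_0$, with
\begin{equation}\label{Tbound}
\|T(f_1,f_2,f_3)\|\le 8\|f_1\|\,\|f_2\|\,\|f_3\|.
\end{equation}

\begin{lemma}\label{basic}
Let $f\in\mathcal V$ and $c\in\mathbf R$. Then $p_f$ is continuous on $(0,1)$, and $p_f\equiv c$ if and only if $Tf=cf_0$.
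\end{lemma}

\textbf{Proof.} For a bounded function $h$ and $0<r<1$ put
\begin{equation*}
Sh(r)=6\iint_{0<s<t<1}(t-s)\,h(s+r(t-s))\,ds\,dt .
\end{equation*}
Apply $S$ to \eqref{T} and substitute $x=a+s(b-a)$, $y=a+t(b-a)$. All integrals converge absolutely, so
\begin{equation*}
S(Tf)(r)=6\iint_{x<y}(y-x)f(x+r(y-x))\Big(\int_{a<x}\!df(a)\Big)\Big(-\!\int_{b>y}\!df(b)\Big)dx\,dy=p_f(r).
\end{equation*}
Next, take $x=s+r(t-s)$ and $\ell=t-s$ as the variables in $Sh$. The range of $\ell$ is $0<\ell<\min\{x/r,(1-x)/(1-r)\}$, and we obtain
\begin{equation*}
Sh(r)=\frac{3A(r)}{r^2}+\frac{3B(r)}{(1-r)^2},\quad A(r)=\int_0^rx^2h(x)dx,\quad B(r)=\int_r^1(1-x)^2h(x)dx.
\end{equation*}
Thus $Sh$ is continuous and $S1=1$. It remains to show that $S$ is injective. If $Sh=0$, then $A/r^2=-B/(1-r)^2$, and differentiation gives $A/r^3=B/(1-r)^3$. Hence $A=0$ and $h=0$ a.e. For $h=Tf-cf_0$, right-continuity gives $h=0$ everywhere. \hfill$\Box$

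\medskip

Denote $\Delta_x=f(x)-f(x-)$. For $0<r<1$, dominated convergence gives
\begin{equation}\label{jumps}
Tf(r)-Tf(r-)=-\sum_{\substack{a<x<b\\ x-a=r(b-a)}}(b-a)^3\Delta_a\Delta_x\Delta_b .
\end{equation}
Indeed, $\Delta_x\ne0$ for only countably many $x$, and on each line $(1-r)a+rb=x$ the measure $df\otimes df$ is carried by pairs of atoms.

\subsection{Counterexamples with jumps}

Let $\tau=(\sqrt5-1)/2$, so that $1-\tau^2=\tau$, $\tau-\tau^2=\tau^3$ and $\tau^{-3}=2+\sqrt5$. Up to location and scale, \eqref{golden} is the equal mixture of $\mathcal U[0,1]$ and $\mathcal U[\tau^2,\tau]$. Its density $f$ has the jumps $\frac12,\frac12\tau^{-3},-\frac12\tau^{-3},-\frac12$ at the points $0,\tau^2,\tau,1$. The four triples which enter \eqref{jumps} are listed in Table \ref{triples}.

\begin{table}[ht]\centering
\caption{Triples of jump points}\label{triples}
\medskip
\begin{tabular}{cccc}
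\hline
$(a,x,b)$ & $b-a$ & $r$ & $8(b-a)^3\Delta_a\Delta_x\Delta_b$\\
\hline
$(0,\tau^2,\tau)$ & $\tau$ & $\tau$ & $-\tau^{-3}$\\
$(0,\tau,1)$ & $1$ & $\tau$ & $\tau^{-3}$\\
$(0,\tau^2,1)$ & $1$ & $\tau^2$ & $-\tau^{-3}$\\
$(\tau^2,\tau,1)$ & $\tau$ & $\tau^2$ & $\tau^{-3}$\\
\hline
\end{tabular}
\end{table}

They cancel in pairs, so the step function $Tf$ is constant on $[0,1)$. By Lemma \ref{basic}, the density $p_f$ is constant. This proves Theorem \ref{main}(b) for the mixture.

The next theorem shows that any sufficiently small tails can be attached to the uniform density without losing $(P_3)$, after a correction on $[0,1)$.

\begin{theorem}\label{tails}
There are $\varepsilon,\eta\in(0,\frac12)$ and $C<\infty$ with the following property. Let $g\in\mathcal V$ be non-negative, vanish on $[0,1)$, and satisfy $\|g\|<\varepsilon$. Then there is exactly one $h\in\mathcal V_0$ with $\|h\|<\eta$ such that $f=f_0+h+g$ is a probability density with property $(P_3)$. Moreover, $\|h\|\le C\|g\|$, and $f$ is not rectangular unless $g=0$. If $g$ is continuous, then $h$ is continuous on $(0,1)$.
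\end{theorem}

\textbf{Proof.} By Lemma \ref{basic}, we have to solve the equation
\begin{equation}\label{ift}
T(f_0+h+g)=f_0 .
\end{equation}
By \eqref{Tbound}, its left side is a continuous cubic polynomial in $(h,g)$ with values in $\mathcal V_0$. Since $df_0=\delta_0-\delta_1$, for $h\in\mathcal V_0$ we have $T(f_0,h,f_0)=h$ and
\begin{align*}
T(h,f_0,f_0)&=f_0\int_{[0,1)}(1-a)^3dh(a)=3f_0\int_0^1(1-x)^2h(x)dx,\\
T(f_0,f_0,h)&=-f_0\int_{(0,1]}b^3dh(b)=3f_0\int_0^1x^2h(x)dx.
\end{align*}
So \eqref{ift} holds at $h=g=0$, and the derivative in $h$ at that point is
\begin{equation*}
h\mapsto h+\Lambda(h)f_0,\qquad \Lambda(h)=3\int_0^1\big(x^2+(1-x)^2\big)h(x)dx .
\end{equation*}
As $\Lambda(f_0)=2$, it has the bounded inverse $h\mapsto h-\frac13\Lambda(h)f_0$. The implicit function theorem gives $\varepsilon,\eta,C$ and a unique solution with $\|h\|<\eta$, which satisfies $\|h\|\le C\|g\|$.

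We have $f>\frac12$ on $[0,1)$ and $0\le f<\frac12$ elsewhere. Also, $(\int f)^3=\int_0^1p_f=1$. Hence $f$ is a probability density, and it is not rectangular if $g\ne0$.

If $g$ is continuous and $h$ is continuous on $(0,1)$, then $f$ has at most two jumps, so $Tf$ is continuous on $(0,1)$ by \eqref{jumps}. The same argument therefore applies in the closed subspace of functions from $\mathcal V_0$ that are continuous on $(0,1)$. After decreasing $\varepsilon$, the last claim follows from uniqueness. \hfill$\Box$

\subsection{Student and beta distributions}

Since $\mathcal B(1,1)=\mathcal U[0,1]$, the rest of Theorem \ref{main}(b) is the case $\nu=2$ of the following result.

\begin{theorem}\label{duality}
For every $\nu>0$, the statistic $R$ has the same distribution for Student's $t_\nu$ parent as for the beta parent $\mathcal B(\nu/2,\nu/2)$.
\end{theorem}

For instance, rescaled triples do not distinguish the Cauchy distribution from the arcsine distribution.

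\medskip

\textbf{Proof.} Let $\varphi$ have density $c_\nu\cos^{\nu-1}\varphi$ on $(-\frac\pi2,\frac\pi2)$, where $1/c_\nu=B(\frac12,\frac\nu2)$. Up to location and scale, the two parents are the laws of $\tan\varphi$ and $\sin\varphi$, with densities
\begin{equation*}
c_\nu(1+x^2)^{-(\nu+1)/2}\qquad\text{and}\qquad c_\nu(1-x^2)^{\nu/2-1}I\{|x|<1\}.
\end{equation*}
For either parent, $P\{R\le r\}$ is the integral of $c_\nu^3\prod_{i=1}^3\cos^{\nu-1}\varphi_i$ over a set which does not depend on $\nu$. It is therefore holomorphic in the half-plane $\mathrm{Re}\,\nu>0$, and it suffices to consider real $\nu>6$.

In that case each density $f$ is twice continuously differentiable, and $f,f',f''$ are $O(|x|^{-7})$. This justifies the differentiations and the integrations by parts below. Both densities satisfy
\begin{equation}\label{pearson}
q(x)f'(x)=2\gamma xf(x),
\end{equation}
with $q(x)=x^2+1$, $\gamma=-\frac{\nu+1}2$ in the first case, and $q(x)=x^2-1$, $\gamma=\frac\nu2-1$ in the second. In both cases
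\begin{equation*}
\lambda:=(2\gamma+1)(2\gamma+2)=\nu(\nu-1)>0 .
\end{equation*}

Put $(c_1,c_2,c_3)=(0,r,1)$, $x_i=a+c_i\ell$, $\Pi=f(x_1)f(x_2)f(x_3)$ and $v=r(1-r)$. Define
\begin{equation*}
G(r)=\int_{-\infty}^\infty\!\int_0^\infty \ell\,\Pi\,d\ell\,da,\qquad H(r)=\int_{-\infty}^\infty\!\int_0^\infty a\,\Pi\,d\ell\,da .
\end{equation*}
Then $G,H\in C^2[0,1]$ and $p_f=6G$. We shall derive a differential equation for $G$.

Let $\Pi_i$ be the product $\Pi$ with $f(x_i)$ replaced by $f'(x_i)$. Then
\begin{gather*}
\sum\Pi_i=\partial_a\Pi,\qquad \sum c_i\Pi_i=\partial_\ell\Pi,\qquad \ell\,\Pi_2=\partial_r\Pi,\\
\sum c_i^2\Pi_i=\partial_\ell\Pi-v\Pi_2,\qquad \sum c_i^3\Pi_i=\partial_\ell\Pi-(1+r)v\Pi_2 .
\end{gather*}
By \eqref{pearson}, $q(x_i)\Pi_i=2\gamma x_i\Pi$, where $q(x_i)=q(a)+2a\ell c_i+\ell^2c_i^2$. Summing over $i$, first with weights $1$ and then with weights $c_i$, we get
\begin{align*}
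q(a)\,\partial_a\Pi+(2a\ell+\ell^2)\,\partial_\ell\Pi-v\ell\,\partial_r\Pi&=2\gamma\big(3a+(1+r)\ell\big)\Pi,\\
q(a+\ell)\,\partial_\ell\Pi-v\big(2a+(1+r)\ell\big)\partial_r\Pi&=2\gamma\big((1+r)a+(1+r^2)\ell\big)\Pi .
\end{align*}
Denote $w=1+\gamma(1+r)$, $\mu=3\gamma+2$ and $\kappa=\int qf^3$. Integration over $a\in\mathbf R$ and $\ell>0$ gives
\begin{align}
vG'+2wG&=-2\mu H,\label{first}\\
2vH'+2wH+(1+r)vG'+2(1+\gamma+\gamma r^2)G&=-\kappa,\label{second}
\end{align}
where $\kappa$ comes from the boundary $\ell=0$. Multiply \eqref{second} by $-\mu$ and eliminate $H$ by \eqref{first}. The coefficient of $G''$ is then $v^2$, and those of $G'$ and $G$ are
\begin{align*}
v\big(v'+3w-\mu(1+r)\big)&=2vv',\\
2\gamma v+2w^2-2\mu(1+\gamma+\gamma r^2)&=-2v-\lambda(1-v).
\end{align*}
Since $v''=-2$, we arrive at
\begin{equation}\label{ode}
v\,(vG)''-\lambda(1-v)G=\mu\kappa .
\end{equation}

Let $G_1$ and $G_2$ correspond to the two parents. The operator on the left side of \eqref{ode} is the same for both, and the right sides are constants. So there is a pair $(k_1,k_2)\ne(0,0)$ for which $u=v\,(k_1G_1+k_2G_2)$ satisfies
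\begin{equation*}
u''=\frac{\lambda(1-v)}{v^2}\,u\quad\text{on }(0,1),\qquad u(0)=u(1)=0 .
\end{equation*}
The coefficient is positive, so $u$ has neither a positive maximum nor a negative minimum. Hence $k_1G_1+k_2G_2=0$. Both $G_1$ and $G_2$ have integral $\frac16$, which gives $k_1=-k_2$ and $G_1=G_2$. \hfill$\Box$

\subsection{When three observations suffice}

The next lemma shows that every density in $\mathcal V$ with property $(P_3)$ has jumps.

\begin{lemma}\label{sumrule}
If $X$ has a density $f\in\mathcal V$ with property $(P_3)$, then
\begin{equation*}
\sum_a\Delta_a^2\,E(X-a)_+^2=\frac13 .
\end{equation*}
\end{lemma}

\textbf{Proof.} Let $M(a)=E(X-a)_+^2$. We have $-\int_{b>a}(b-a)^3df(b)=3M(a)$ and $2f\,df=d(f^2)+\sum_a\Delta_a^2\delta_a$. Hence, by Lemma \ref{basic},
\begin{equation*}
1=Tf(0)=3\int Mf\,df=\frac32\int M\,d(f^2)+\frac32\sum_a\Delta_a^2M(a).
\end{equation*}
Integrating by parts, and then letting $r\downarrow0$ in \eqref{pf}, we find
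\begin{equation*}
\int M\,d(f^2)=2\iint_{x<y}(y-x)f(x)^2f(y)\,dx\,dy=\frac13\,p_f(0+)=\frac13 .
\end{equation*}
The claim follows. \hfill$\Box$

\medskip

\textbf{Proof of Theorem \ref{main}(c).} Let $f$ satisfy (i)--(iii) and $(P_3)$. Its support is an interval with end points $-\infty\le\alpha<\beta\le\infty$. If $f$ were unbounded, then by (i) and (ii) it would be monotone and non-constant on $(\alpha,\beta)$. By \eqref{pf}, $p_f$ would then be strictly monotone, contrary to $(P_3)$.

So $f$ is bounded, and we take its right-continuous version. If $c$ is a mode, then $\int_{(c,\infty)}(x-c)^3|df(x)|=3E(X-c)_+^2<\infty$, and similarly on the left of $c$. Thus $f\in\mathcal V$.

By (ii), only $a=\alpha$ can contribute to the sum in Lemma \ref{sumrule}. Hence $\alpha$ is finite and
\begin{equation}\label{edge}
f(\alpha+)^2E(X-\alpha)^2=\frac13 .
\end{equation}
The same argument applies to $-X$, so $\beta$ is finite too, and after a reflection we may assume that $f(\alpha+)\le f(\beta-)$. By unimodality, $f\ge f(\alpha+)$ on $(\alpha,\beta)$, and therefore $F(X)\ge f(\alpha+)(X-\alpha)$. Since $EF(X)^2=\frac13$, relation \eqref{edge} forces equality almost surely. Thus $F$ is linear on $[\alpha,\beta]$.

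Finally, the $t_2$ density violates only (iii), and the mixture \eqref{golden} violates only (ii). If $g$ in Theorem \ref{tails} is a small multiple of the symmetric triangular density on $[2,3]$, the resulting density violates only (i). \hfill$\Box$

\section{Test Statistics}\label{sec:stat}

Let $\Phi$ be a symmetric, locally bounded Borel function on $\mathbf R^m$, and let $E_f\Phi$ be its mean for an i.i.d. sample with density $f$. We call $\Phi$ a \emph{characterizing kernel} of degree $m$ if, among bounded densities with bounded support, $E_f\Phi=0$ holds exactly for the rectangular ones. No invariance is required.

\subsection{The minimal degree}

\begin{theorem}\label{degree}
Every characterizing kernel has degree $m\ge4$. Its first projection vanishes under every rectangular distribution, and
\begin{equation}\label{inner}
\int_{(a,b)^{m-3}}\Phi(a,b,x,z)\,dz=0\qquad\text{for almost all }a<x<b .
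\end{equation}
\end{theorem}

\textbf{Proof.} A kernel of smaller degree can be symmetrized to a kernel of degree three with the same means, so let $m\ge3$. For a bounded interval $D$ put
\begin{equation*}
\phi_D(x)=\int_{D^{m-1}}\Phi(x,y)\,dy,\qquad x\in D .
\end{equation*}
This function is bounded and has integral zero. Suppose that it does not vanish a.e. Take a bounded function $u$ on $D$ with integral zero which is linearly independent of $\phi_D$. For small $s$ and $t$, the function $f=|D|^{-1}+s\phi_D+tu$ is a positive density on $D$. The polynomial $(s,t)\mapsto E_f\Phi$ vanishes at the origin, and its derivative in $s$ there is positive. So it has zeros with $t\ne0$ arbitrarily close to the origin. They give non-rectangular densities, a contradiction. Hence $\phi_D=0$ a.e., for every $D$.

Now let $a_0<a_1<b_1<b_0$. For a.e. $x\in(a_1,b_1)$,
\begin{align*}
0&=\phi_{[a_0,b_0]}(x)-\phi_{[a_1,b_0]}(x)-\phi_{[a_0,b_1]}(x)+\phi_{[a_1,b_1]}(x)\\
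&=\int\Phi(x,y)\,I\{a_0\le\min y<a_1,\ b_1<\max y\le b_0\}\,dy\\
&=(m-1)(m-2)\int_{a_0}^{a_1}\!\int_{b_1}^{b_0}\!\int_{(a,b)^{m-3}}\Phi(a,b,x,z)\,dz\,db\,da .
\end{align*}
Thus the left side of \eqref{inner} integrates to zero over every box in the region $a<x<b$, which proves \eqref{inner}. For $m=3$ this says that $\Phi=0$ a.e., which is impossible for a characterizing kernel. \hfill$\Box$

\medskip

The mean of a characterizing kernel has the same sign for all non-rectangular bounded densities with bounded support. Indeed, any two of them can be joined by segments to a triangular density with distant support, and these segments contain no rectangular density. We take this sign to be positive, and reject the null hypothesis for large values of the $U$-statistic.

\subsection{Statistics of degree four}

For $N\ge1$, divide $[0,1]$ into equal consecutive cells $C_0,\dots,C_{N+1}$, and let $\chi_j(s)=(N+2)I\{s\in C_j\}$. Let $J_1=0$, $J_4=N+1$, and let $J_2,J_3$ be independent and uniform on $\{1,\dots,N\}$. With $E_J$ denoting the mean over these indices, put
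\begin{equation*}
k_N(s,t)=\frac1{12}\,E_J\sum_{1\le i<j\le4}\big(\chi_{J_i}(s)-\chi_{J_j}(s)\big)\big(\chi_{J_i}(t)-\chi_{J_j}(t)\big).
\end{equation*}
Define $\Phi_N(X_1,\dots,X_4)=k_N(Y_2,Y_3)$, with the value zero in the case of ties. We propose the test statistics
\begin{equation*}
U_n^{(N)}=\binom n4^{-1}\sum_{i_1<\dots<i_4}\Phi_N(X_{i_1},\dots,X_{i_4}).
\end{equation*}
The kernel is bounded, and it is invariant under changes of location and scale. So the null distribution of $U_n^{(N)}$ does not depend on the support.

\begin{theorem}\label{four}
For every $N\ge1$ and every continuous $F$ we have $E_F\Phi_N\ge0$, with equality if and only if $F$ is rectangular. Consequently, the test based on $U_n^{(N)}$ is consistent against all continuous alternatives.
\end{theorem}

\textbf{Proof.} Let $\pi_j(a,b)=(N+2)P\{X\in a+(b-a)C_j\}$. There are $12$ ways to choose which observations are the minimum and the maximum, so
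\begin{equation}\label{mean}
E_F\Phi_N=\iint_{a<b}E_J\sum_{i<j}\big(\pi_{J_i}(a,b)-\pi_{J_j}(a,b)\big)^2dF(a)\,dF(b).
\end{equation}
This is non-negative, and it vanishes for rectangular $F$.

Conversely, suppose that it vanishes. The integrand is continuous, so $\pi_0(a,b)=\dots=\pi_{N+1}(a,b)$ for all $a<b$ in the support of $F$. Suppose that $(c,d)$ is a bounded component of the complement of the support. The support has no isolated points, so it contains points $b>d$ arbitrarily close to $d$. For such $b$, the interval $[c,b]$ has positive mass while its first cell has none. This is a contradiction, so the support is an interval.

With $\delta=1/(N+2)$, we now have
\begin{equation*}
F\big((1-\delta)a+\delta b\big)=(1-\delta)F(a)+\delta F(b)
\end{equation*}
for all $a<b$ in that interval. Hence the continuous difference between $F$ and any of its chords has a further zero between any two zeros. So $F$ is linear on its support, and therefore rectangular. Consistency follows from the law of large numbers for $U$-statistics. \hfill$\Box$

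\medskip

\textbf{Proof of Theorem \ref{main}(a).} Choose four of the $m$ order statistics at random. They are distributed as an ordered sample of size four from $F$. Their rescaled values are functions of $(Y_2,\dots,Y_{m-1})$ and the chosen ranks. Hence $(P_m)$ implies $(P_4)$. Then $E_F\Phi_1$ takes its null value zero, and $F$ is rectangular by Theorem \ref{four}. \hfill$\Box$

\medskip

The Hashimoto--Shirahata kernel has a similar structure. Substitution in its definition shows that it equals
\begin{equation*}
\frac{(X_{(4)}-X_{(1)})^2}{36}\Big(6\,k(Y_2,Y_3)+(2Y_2-1)(2Y_3-1)\Big),
\end{equation*}
where $k(s,t)=\frac12(s^2+t^2)-\max(s,t)+\frac13$ is the kernel of the Too--Lin statistic $T_n^{(1)}$ of \cite{milosevic}.

\section{Local Bahadur Efficiency}\label{sec:bahadur}

We use the standard notions of Bahadur theory (see \cite{bahadur}, \cite{nikitin}). Let $\mathcal G$ be the class of families of densities $g(x;\theta)$ on $(0,1)$ which are positive a.e. and satisfy
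\begin{equation*}
\frac{g(\cdot\,;\theta)-1}{\theta}\to h\ne0\quad\text{in }L^2[0,1],\qquad\theta\downarrow0 .
\end{equation*}
The score $h$ has integral zero.

For a density $f$ on $[0,1]$ write $K(f)=\int f\ln f=\int\psi(f-1)$, where $\psi(t)=(1+t)\ln(1+t)-t$. The Kullback--Leibler distance from $g(\cdot\,;\theta)$ to the family of rectangular distributions is $K(\theta)=K(g(\cdot\,;\theta))$. The ratio $\psi(t)/t^2$ is bounded on $[-1,\infty)$ and tends to $\frac12$ at zero, so
\begin{equation}\label{KL}
2K(\theta)=\|h\|_2^2\,\theta^2+o(\theta^2).
\end{equation}

For a characterizing kernel $\Phi$ of degree $m$ put
\begin{equation*}
\phi^*(x,y)=\int_{[0,1]^{m-2}}\Phi(x,y,z)\,dz,\qquad Q(h)=\binom m2\int_0^1\!\!\int_0^1\phi^*(x,y)h(x)h(y)\,dx\,dy .
\end{equation*}
By Theorem \ref{degree}, the integral operator of $Q$ annihilates constants. Expanding the product density, we get, uniformly over densities $f$ on $[0,1]$,
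\begin{equation}\label{expansion}
E_f\Phi=Q(f-1)+O(\|f-1\|_1^3).
\end{equation}
In particular, $Q\ge0$. Let $\rho$ be the largest eigenvalue of $Q$. The kernel is called weakly degenerate if $\rho>0$.

Let $U_n$ be the $U$-statistic with kernel $\Phi$, and let $L_n$ be its attained level, computed under $\mathcal U[0,1]$. For an invariant kernel this is also the attained level for the composite hypothesis. The next lemma is essentially due to Nikitin and Ponikarov \cite{nikiponi}. We give a proof which needs no assumption on the multiplicity of $\rho$.

\begin{lemma}\label{slope}
Let $\Phi$ be a weakly degenerate characterizing kernel. Under an alternative from $\mathcal G$, the lower and upper limits of $-2n^{-1}\ln L_n$ lie almost surely between two non-random bounds of the form $\rho^{-1}Q(h)\theta^2+o(\theta^2)$. Hence the local Bahadur efficiency, defined through either limit, is
\begin{equation}\label{eff}
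e^B(\Phi,h)=\frac{Q(h)}{\rho\,\|h\|_2^2}.
\end{equation}
\end{lemma}

\textbf{Proof.} Under $\mathcal U[0,1]$, a $U$-statistic with a bounded measurable kernel satisfies the large deviation principle with rate function $t\mapsto\inf\{K(f):E_f\Phi=t\}$ (see \cite{eichelsbacher}). We estimate this infimum near zero.

Fix $\zeta\in(0,1)$, and write $u=f-1=u_1+u_2$, where $u_1=uI\{|u|\le\zeta\}$. We have $\psi(t)\ge t^2/(2+2\zeta)$ for $|t|\le\zeta$, and $\psi(t)\ge c_\zeta|t|$ otherwise, with $c_\zeta>0$. Together with Pinsker's inequality, this gives
\begin{equation*}
\|u_1\|_2^2\le2(1+\zeta)K(f),\qquad\|u_2\|_1\le K(f)/c_\zeta,\qquad\|u\|_1^2\le2K(f).
\end{equation*}
Since $\phi^*$ is bounded, \eqref{expansion} yields
\begin{equation*}
E_f\Phi\le\rho\|u_1\|_2^2+O\big(\|u\|_1\|u_2\|_1+\|u\|_1^3\big)\le2(1+\zeta)\rho K(f)+O\big(K(f)^{3/2}\big).
\end{equation*}
On the other hand, a normalized eigenfunction $h_1$ for $\rho$ is bounded and has integral zero. For $f=1+sh_1$ and $s\to0$ we have $E_f\Phi\sim\rho s^2$ and $K(f)\sim s^2/2$.

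As $\zeta$ is arbitrary, the lower and upper limits of $-n^{-1}\ln P\{U_n\ge t\}$ under $\mathcal U[0,1]$ both equal $t/(2\rho)+o(t)$ as $t\downarrow0$. Under the alternative, $U_n$ converges almost surely to its mean, which is $Q(h)\theta^2+o(\theta^2)$ by \eqref{expansion}. The monotonicity of the tail probability and \eqref{KL} complete the proof. \hfill$\Box$

\subsection{Statistic $U_n^{(N)}$}

\begin{theorem}\label{attain}
All kernels $\Phi_N$ are weakly degenerate, and for every alternative from $\mathcal G$
\begin{equation*}
\lim_{N\to\infty}e^B(\Phi_N,h)=1 .
\end{equation*}
The convergence is uniform over $L^2$-compact sets of non-zero scores.
\end{theorem}

\textbf{Proof.} Let $h\in L^2[0,1]$ have integral zero, and let $\bar h_j(a,b)$ be its average over the cell $a+(b-a)C_j$. For bounded $h$, inserting the density $1+\theta h$ in \eqref{mean} shows that the quadratic form of $\Phi_N$ is
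\begin{equation}\label{QN}
Q_N(h)=\iint_{0<a<b<1}(b-a)^2E_J\sum_{i<j}\big(\bar h_{J_i}(a,b)-\bar h_{J_j}(a,b)\big)^2da\,db .
\end{equation}
By continuity, this holds for all $h$ under consideration. It is positive for $h(x)=2x-1$, so the largest eigenvalue $\rho_N$ is positive.

Let $W(x)=\sum_{i<j}(h(x_i)-h(x_j))^2$. Let $\Omega$ be the set of points of $[0,1]^4$ whose smallest coordinate is $x_1$ and whose largest is $x_4$. By symmetry,
\begin{equation}\label{var}
\int_\Omega W(x)\,dx=\frac1{12}\int_{[0,1]^4}W(x)\,dx=\|h\|_2^2 .
\end{equation}
Given $J$, let $Z_1,\dots,Z_4$ be independent and uniform on $C_{J_1},\dots,C_{J_4}$. Unconditionally they are again independent, and $Z_2,Z_3$ are uniform on $[\delta,1-\delta]$, where $\delta=1/(N+2)$. With $x_i=a+(b-a)Z_i$, Jensen's inequality gives
\begin{equation}\label{jensen}
Q_N(h)\le\iint_{0<a<b<1}(b-a)^2\,EW(x)\,da\,db .
\end{equation}
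For fixed $Z_1$ and $Z_4$, the map $(a,b,Z_2,Z_3)\mapsto x$ is injective and takes values in $\Omega$. The absolute value of its Jacobian is $(Z_4-Z_1)(b-a)^2\ge(1-2\delta)(b-a)^2$. The density of $(Z_2,Z_3)$ is $(1-2\delta)^{-2}$. So \eqref{var} and \eqref{jensen} imply
\begin{equation}\label{rhoN}
\rho_N\le(1-2\delta)^{-3}=(1+2/N)^3 .
\end{equation}

Suppose now that $h$ is continuous on $[0,1]$. By uniform continuity, the difference between the two sides of \eqref{jensen} tends to zero as $N\to\infty$. Also, $Z_1\to0$, $Z_4\to1$, and $(Z_2,Z_3)$ converges in law to a uniform point of $[0,1]^2$. Therefore $Q_N(h)\to\int_\Omega W=\|h\|_2^2$.

By \eqref{rhoN}, the seminorms $Q_N^{1/2}$ are equicontinuous on $L^2$. Hence this convergence extends to all scores and is uniform on compact sets. It follows that $\rho_N\to1$, and \eqref{eff} gives the result. \hfill$\Box$

\medskip

For example, let $h(x)=2x-1$. Since $E_J\sum_{i<j}(J_i-J_j)^2=(N+1)(5N+3)/2$, relations \eqref{QN} and \eqref{rhoN} give
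\begin{equation*}
e^B(\Phi_N,h)\ge\frac{N^3(N+1)(5N+3)}{5(N+2)^5}.
\end{equation*}

That finer cells raise the local efficiency is familiar from chi-square tests. Theorem \ref{attain} shows that this gain is compatible with the minimal degree, with invariance, and with consistency for each fixed $N$. The limit $\theta\to0$ is taken before $N\to\infty$, so the theorem does not say that large $N$ is preferable in small samples.

\subsection{Locally optimal alternatives}

\begin{theorem}\label{notattained}
Let $\Phi$ be a weakly degenerate characterizing kernel of any degree. If $e^B(\Phi,h)=1$ for an alternative from $\mathcal G$, then $|h(x)|\le Cx(1-x)$ a.e., for some constant $C$.
\end{theorem}

\textbf{Proof.} Let $x<y$. Split the integral defining $\phi^*(x,y)$ into four parts, according to whether $\min z<x$ and whether $\max z>y$.

If neither inequality holds, the end points of the sample are $x$ and $y$. This part vanishes for a.e. $(x,y)$, by \eqref{inner} integrated over its middle variable. If only the second inequality holds, the corresponding part is
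\begin{equation*}
(m-2)\int_y^1\int_{(x,b)^{m-3}}\Phi(x,b,y,z')\,dz'\,db,
\end{equation*}
which vanishes a.e. by \eqref{inner}. The case when only the first holds is symmetric. The remaining region has volume at most $m^2x(1-y)$.

Hence $|\phi^*(x,y)|\le C_1x(1-x)$ a.e. on $[0,1]^2$. By \eqref{eff}, the efficiency equals one only if $h$ is an eigenfunction for $\rho$, that is,
\begin{equation*}
\rho\,h(x)=\binom m2\int_0^1\phi^*(x,y)h(y)\,dy .
\end{equation*}
This gives the stated bound. \hfill$\Box$

\medskip

Table \ref{comparison} concerns the four alternatives of \cite[Table 1]{milosevic}, which all belong to $\mathcal G$. The efficiencies of the Hashimoto--Shirahata test are taken from there. The last column is the supremum over weakly degenerate characterizing kernels. It is approached already at degree four, by Theorem \ref{attain}. It is not attained at any degree, by Theorem \ref{notattained}.

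\begin{table}[ht]\centering
\caption{Local Bahadur efficiency of characterizing kernels}\label{comparison}
\medskip
\begin{tabular}{cccc}
\hline
Density & Score & Hashimoto--Shirahata & Supremum\\
\hline
$(1+\theta)x^\theta$ & $1+\ln x$ & 0.37 & 1\\
$1+\theta(2x-1)$ & $2x-1$ & 0.66 & 1\\
$1-\theta+3\theta x^2$ & $3x^2-1$ & 0.63 & 1\\
$1-\theta\pi\cos\pi x$ & $-\pi\cos\pi x$ & 0.76 & 1\\
\hline
\end{tabular}
\end{table}

It was noticed in \cite{milosevic} that the Hashimoto--Shirahata test is locally optimal for the Cauchy location alternative. The score there is $-\sin2\pi x$, in agreement with Theorem \ref{notattained}. The theorem does not apply to the Too--Lin tests for unknown support. They use the extremes of the whole sample, so they are not $U$-statistics of fixed degree in the original observations.

\section{Application to pooled small samples}\label{sec:appl}

Suppose that we observe $n$ groups of size $m$,
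\begin{equation*}
X_{ij}=\mu_i+\sigma_i\xi_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m,
\end{equation*}
where the $\xi_{ij}$ are i.i.d. with a continuous d.f. $F$, and all $\mu_i\in\mathbf R$ and $\sigma_i>0$ are unknown. The null hypothesis is that $F$ is rectangular. In this setting our counterexamples restrict every test, whether invariant or not.

\begin{theorem}
Let $0<\alpha<1$.
\begin{itemize}
\item[(a)] Let $m=3$, and let $F$ have property $(P_3)$. For every $n$ and every test of level $\alpha$, the infimum over $(\mu_i,\sigma_i)_{i\le n}$ of the power against $F$ is at most $\alpha$.
\item[(b)] Let $m=4$. There are tests of level $\alpha$ whose power against each continuous non-rectangular $F$ tends to one as $n\to\infty$, uniformly in $(\mu_i,\sigma_i)_{i\le n}$.
\end{itemize}
\end{theorem}

\textbf{Proof.} (a) We use the averaging argument of Hunt and Stein (see \cite[Ch. 8]{lehmann}). A triple is determined by its minimum, its log-range, the ratio $R$ and its ranks. The ranks are uniform and independent of the other three quantities.

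Independently in each group, draw $(\mu,\ln\sigma)$ from the uniform distribution $\Gamma_t$ on $[-e^{2t},e^{2t}]\times[-t,t]$. Let $A$ and $D$ be the minimum and the range of the errors in that group. Given the errors, the observed minimum and log-range are $\mu+\sigma A$ and $\ln\sigma+\ln D$. Their joint law is within
\begin{equation*}
\tfrac12|A|e^{-t}+\frac{|\ln D|}{2t}
\end{equation*}
of $\Gamma_t$ in total variation. By bounded convergence, as $t\to\infty$ the law of the observed triple is within $o(1)$ of a law which depends on $F$ only through the distribution of $R$. That distribution is the same for $F$ and for $\mathcal U[0,1]$. Since $n$ is fixed, the average power of a test of level $\alpha$ is at most $\alpha+o(1)$.

(b) The variables $\Phi_1(X_{i1},\dots,X_{i4})$ are i.i.d. and bounded, and their law does not depend on $(\mu_i,\sigma_i)$. By Theorem \ref{four}, their mean is zero under the null hypothesis and positive otherwise. Reject when their average exceeds $\sup|\Phi_1|/\sqrt{\alpha n}$. Chebyshev's inequality gives both the level and the convergence of the power. \hfill$\Box$

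\begin{thebibliography}{99}

\bibitem{bahadur} R.~R. Bahadur. \emph{Some Limit Theorems in Statistics}. SIAM, Philadelphia, 1971.

\bibitem{eichelsbacher} P.~Eichelsbacher and M.~L\"owe. A large deviation principle for $m$-variate von Mises-statistics and $U$-statistics. \emph{J. Theoret. Probab.}, 8:807--824, 1995.

\bibitem{hashimoto} T.~Hashimoto and S.~Shirahata. A goodness of fit test based on a characterization of uniform distribution. \emph{J. Japan Statist. Soc.}, 23:123--130, 1993.

\bibitem{lehmann} E.~L. Lehmann and J.~P. Romano. \emph{Testing Statistical Hypotheses}. Springer, New York, 3rd edition, 2005.

\bibitem{milosevic} B.~Milo\v sevi\'c. Asymptotic efficiency of goodness-of-fit tests based on Too-Lin characterization. arXiv:1508.05314.

\bibitem{nevzorov} V.~B. Nevzorov. One property of Student's distribution on two degrees of freedom. \emph{J. Math. Sci.}, 127:1757--1762, 2005.

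\bibitem{nikitin} Ya.~Yu. Nikitin. \emph{Asymptotic Efficiency of Nonparametric Tests}. Cambridge University Press, 1995.

\bibitem{survey} Ya.~Yu. Nikitin. Tests based on characterizations, and their efficiencies: a survey. arXiv:1707.01522.

\bibitem{nikiponi} Ya.~Yu. Nikitin and E.~V. Ponikarov. Rough large deviation asymptotics of Chernoff type for von Mises functionals and $U$-statistics. \emph{Proc. St. Petersburg Math. Soc.}, 7:124--167, 1999.

\bibitem{papathanasiou} V.~Papathanasiou. Some characterizations of distributions based on order statistics. \emph{Statist. Probab. Lett.}, 9:145--147, 1990.

\bibitem{petrov} A.~A. Petrov. Verification of statistical hypotheses on the type of a distribution based on small samples. \emph{Theory Probab. Appl.}, 1, 1956.

\bibitem{prokhorov} Yu.~V. Prokhorov. On a characterization of a class of probability distributions by distributions of some statistics. \emph{Theory Probab. Appl.}, 10:438--445, 1965.

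\bibitem{small} C.~G. Small. Characterization of type from maximal invariant spectra. \emph{Ann. Statist.}, 11:979--983, 1983.

\bibitem{steck} G.~P. Steck. A uniqueness property not enjoyed by the normal distribution. \emph{Ann. Math. Statist.}, 29:604--606, 1958.

\bibitem{tooLin} Y.~H. Too and G.~D. Lin. Characterizations of uniform and exponential distributions. \emph{Statist. Probab. Lett.}, 7:357--359, 1989.

\bibitem{yanev} G.~P. Yanev and M.~Ahsanullah. Characterizations of Student's $t$-distribution via regressions of order statistics. arXiv:1010.4355.

\bibitem{zinger} A.~A. Zinger. On a problem of A.~N. Kolmogorov (in Russian). \emph{Vestnik Leningrad. Univ.}, 11(1):53--56, 1956.

\bibitem{zingerKagan} A.~A. Zinger and A.~M. Kagan. A note on the problem of reconstructing the type of a distribution. \emph{Theory Probab. Appl.}, 21:389--392, 1977.

\end{thebibliography}

\end{document}
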